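\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Midgame Babylon is PSPACE-Complete,\\ Even with Two Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that deciding who wins from a given midgame state of Babylon is PSPACE-complete, even with two colors and with stack heights written in unary. If instead there are arbitrarily many colors and a fixed number $k$ of chips of each, then every state with $n$ chips that can occur in play can be solved in time $\exp(O((\log n)^{k+1}))$. Assuming the Exponential Time Hypothesis, for large $k$ the exponent $k+1$ is best possible up to a constant factor.
\end{abstract}

\section{Introduction}

Babylon is played with $n$ colored chips, each of which is at first a stack by itself. Alice and Bob take turns placing one stack on another, which is allowed when the two agree in height or in the color of the top chip. A player who cannot move loses.

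The game is due to Bruno Faidutti and dates from 2003. Its commercial version, with three chips in each of four colors, has been found by computer to be a second-player win (see \cite{GW}). Goadrich and Schlatter \cite{GS} solved the two-color game for odd $n$, and obtained partial results for even $n$ and for three colors. Georgakopoulos and Winkler \cite{GW} finished the two-color case: Bob, moving second, wins exactly when $n$ is even and each color has at least three chips.

The strategy in \cite{GW} works by keeping the play inside a small family of states. One would like to solve the game in the stronger sense in which Nim is solved, by a rule that names the winner from \emph{any} state. Two colors seem a promising place to begin. There is no board, a state is just two lists of numbers, and all that is at stake is whether both colors last to the end.

We prove that no efficient rule exists unless $\mathrm{P}=\mathrm{PSPACE}$. For each fixed number $c\ge2$ of colors, finding the winner of a given state is PSPACE-complete (Theorem~\ref{thm:colors}). This is not an effect of huge numbers, since we measure a state by its number of chips. Moreover, the hard states can all be reached by legal play from a start with equally many chips of each color.

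The commercial game can also be enlarged in the other direction, by keeping a fixed number $k$ of chips per color and adding colors. Here the answer is different (Theorem~\ref{thm:chips}). Every reachable state can be solved in time $\exp(O((\log n)^{k+1}))$, and for large $k$ the exponent must grow linearly with $k$ if the Exponential Time Hypothesis holds. Under that hypothesis, then, the problem for a large fixed $k$ is neither in P nor NP-hard. PSPACE-completeness returns once we allow $\log_2 n$ chips of each color.

As far as we know, these are the first hardness results for Babylon. They concern midgame states, which need not arise under best play, and they do not settle who wins from the initial state with three or more colors.

\section{General Observations}

Only the height of a stack and its top color matter, and we call the latter the color of the stack. A move is a \emph{merge} if the two stacks have the same color. Otherwise they have the same height, and we say that the upper one \emph{captures} the lower.

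When play stops, every color still showing has exactly one stack. So if there are now $N$ stacks showing $c_0$ colors, and $\mu$ of those colors are going to disappear, then
\begin{equation}\label{eq:length}
\text{the number of moves still to be made is } N-c_0+\mu .
\end{equation}
The players are therefore fighting over the parity of $\mu$. For two colors, this observation is also the starting point of \cite{GW}. Since no game lasts more than $n-1$ moves, a depth-first search finds the winner in space polynomial in $n$.

We will need to know which states can occur. Let $\nu(h)$ be the number of ones in the binary expansion of $h$, and define the \emph{cost} of a color to be the sum of $\nu(h)$ over the heights $h$ of its stacks. Suppose the game starts with $k$ chips in each of $c$ colors, and consider any state in these colors with $ck$ chips. Then
\begin{equation}\label{eq:reach}
\text{the state is reachable if and only if every color has cost at most } k.
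\end{equation}
Indeed, every cost is $k$ at the start. A merge cannot raise a cost, as $\nu(h+h')\le\nu(h)+\nu(h')$, and neither can a capture, as $\nu(2h)=\nu(h)$.

Conversely, cut each desired stack, of height $h$ say, into $\nu(h)$ blocks whose heights are powers of two. If all costs are at most $k$, we can reserve for every block one chip of the color of its stack. Fill up the blocks with the other chips arbitrarily. Any $2^j$ chips can be assembled, with a prescribed one on top, by repeatedly combining stacks of equal height. Build the blocks in this way and then merge them.

\section{Notation}

A \emph{$(c,k)$-state} is a state reachable from the start with $k$ chips in each of $c$ colors. It has $n=ck$ chips, and some of the colors may no longer show. To \emph{solve} a state is to decide whether the player about to move has a winning strategy. Heights are given in unary, and running times are measured in terms of $n$. By \eqref{eq:reach}, $(c,k)$-states are recognizable in polynomial time. Logarithms are to base 2.

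Our reductions are from Geography, whose complexity was first determined by Schaefer \cite{S}. It is played on a digraph $D$ with a token on a starting vertex $s$. The players take turns moving the token along an arc, and a player who cannot do so loses. In \emph{Vertex Geography} no vertex may be visited twice, and in \emph{Edge Geography} no arc may be used twice. We write $ab$ for an arc from $a$ to $b$. We use the theorem of Lichtenstein and Sipser \cite{LS} (see also \cite[Section 1]{FG}) that Vertex Geography is PSPACE-complete on digraphs whose in-degrees and out-degrees are all at most two.

The \emph{Exponential Time Hypothesis} of Impagliazzo and Paturi \cite{IP} asserts that for some $\varepsilon>0$, 3-SAT on $r$ variables cannot be decided in time $O(2^{\varepsilon r})$. Among our theorems only Theorem~\ref{thm:chips}(b) assumes it.

\section{Main Results}

\begin{theorem}\label{thm:colors}
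For every fixed $c\ge2$, solving $(c,k)$-states, with $k$ unrestricted, is PSPACE-complete.
\end{theorem}

\begin{proof}
Only hardness remains to be shown. We will arrange for the height of one red stack to record the location of a Geography token, and for the other red stacks to serve as arcs. The blue stacks are there to enforce the rules. First we put Geography in a convenient form.

Call an instance $(D,s)$ of Edge Geography \emph{tidy} if $D$ has no loops, no two arcs join the same pair of vertices, each vertex meets at most three arcs of which at most two leave it, and every play ends as soon as the token returns to a vertex it has visited before.

\begin{lemma}\label{lem:tidy}
Edge Geography is PSPACE-hard on tidy instances.
\end{lemma}

\begin{proof}
Take an instance of Vertex Geography with in-degrees and out-degrees at most two, and delete the arcs entering its starting vertex $s$. Replace each vertex $v$ by an arc $v^-v^+$, and each old arc $uv$ by a path of length two from $u^+$ to $v^-$ through a new vertex. Delete $s^-$ and start at $s^+$.

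The first vertex to be visited twice must be entered along two different arcs. It is therefore some $v^-$, whose only outgoing arc has been used. So the new instance is tidy. A player who sets out from $u^+$ toward $v^-$ is again to move when the token gets there. That player loses if $v^-$ was visited earlier, and otherwise moves to $v^+$. Hence the two games have the same winner.
\end{proof}

Let $(D,s)$ be tidy, with $m$ arcs and with vertices $0,1,\dots,p-1$. By adding isolated vertices we may assume $p\ge c$. Put
\[
A=6p^3,\qquad P=(2m+3)A,\qquad H=4P,\qquad \varphi(v)=v+2pv^2,
\]
so that $0\le\varphi(v)<A/3$. The choice of $\varphi$ is a variant of the Erd\H{o}s--Tur\'an construction of Sidon sets \cite{ET}. For an integer $t\ge0$, a vertex $v$ and an arc $ab$, let
\[
\sigma(t,v)=H+tA+\varphi(v),\qquad w(ab)=A+\varphi(b)-\varphi(a).
\]

\begin{lemma}\label{lem:sidon}
We have $\sigma(t,v)+w(ab)=\sigma(t',u)$ if and only if $t'=t+1$, $a=v$ and $b=u$.
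\end{lemma}

\begin{proof}
The conditions are plainly sufficient. The equation says that
\[
(t'-t-1)A=\varphi(v)+\varphi(b)-\varphi(a)-\varphi(u).
\]
The right side is less than $A$ in absolute value, so both sides vanish. Reducing modulo $2p$ gives $v+b=a+u$, and then $v^2+b^2=a^2+u^2$. Thus $\{v,b\}=\{a,u\}$ as multisets. Since $a\ne b$, we get $a=v$ and $b=u$.
\end{proof}

We now describe a two-color state. There are $m+4$ red stacks:
\begin{enumerate}
\item the \emph{tower}, of height $\sigma(0,s)$;
\item an \emph{arc stack} of height $w(ab)$ for each arc $ab$;
\item three \emph{plugs}, each of height $P$.
\end{enumerate}
During play, ``the tower'' means the red stack containing the original tower, and all other red stacks are called \emph{small}. Let $T$ be the total height of the red stacks at the outset, and define
\begin{align*}
S_0&=\{\sigma(t,v): t \text{ even},\ 0\le t\le m+1,\ v \text{ a vertex}\},\\
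S_1&=\{\sigma(t,v): t \text{ odd},\ 1\le t\le m,\ v \text{ a vertex}\},\\
W&=\{h+w: h\in S_1,\ w \text{ the height of an arc stack or a plug}\}\setminus S_0 .
\end{align*}
Note that $S_0$ is disjoint from $S_1\cup W$. The blue stacks are as follows:
\begin{enumerate}
\item three of height $h$ for each $h\in S_1\cup W$;
\item one of height $2h$ for each $h\in S_1$;
\item $2m+9$ of height $T$, and $2m+9$ of height $2T$;
\item some further stacks of height at least $2H$, to be chosen at the end, which make the total number of stacks odd.
\end{enumerate}
Call the player about to move Bob. By \eqref{eq:length}, Bob wins if both colors survive, and Alice wins if one disappears.

The constants were chosen to give the following bounds. All members of $S_0\cup S_1$, and all sums $h+w(ab)$ with $h\in S_1$, lie in the interval $[H,H+P)$. The members of $W$ outside this interval are thus the numbers $h+P$ with $h\in S_1$, and these are less than $H+2P$. Also $\varphi(s)+\sum_{ab}w(ab)<P$. Hence the small stacks have total height less than $H$, and
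\[
H+3P\le T<2H .
\]
Every blue stack has height at least $H$, and so every blue stack created in play has height at least $2H$. Two facts follow.

\begin{enumerate}
\item[(F1)] The first capture of the game must involve the tower, at a moment when its height is in $S_1\cup W\cup\{T\}$.
\item[(F2)] If a blue stack captures the tower while a small stack remains, then no further capture is ever possible, and Bob wins.
\end{enumerate}

The next lemma gives Alice her way of winning.

\begin{lemma}\label{lem:plug}
Suppose that no capture has occurred, and that all of Alice's moves so far were merges of red stacks. If it is her turn and the tower contains a plug, then she wins.
\end{lemma}

\begin{proof}
If the tower contains just one plug, Alice merges it with a stack containing another. In any case the tower now has height at least $H+2P$, which exceeds every member of $S_1\cup W$. By (F1), nothing can be captured until red consists of a single stack of height $T$. Alice merges red stacks at every turn until this happens.

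If it is then her turn, she captures the red stack. If it is Bob's turn, he can capture the red stack himself, or double it by capturing a blue one, or merge two blue stacks. In the last two cases Alice captures the red stack with a blue one of height $2T$ or $T$.

The blue stack she needs is still there. She has made at most $m+3$ merges, so Bob has made at most $m+4$ moves, and these have used at most $2m+8$ of the original blue stacks. Thus red disappears.
\end{proof}

Suppose that $t$ legal moves of Edge Geography bring the token to $v$. The corresponding \emph{regular} state is obtained by merging the $t$ arc stacks concerned into the tower, and touching nothing else. The tower then has height $\sigma(t,v)$. It is Bob's turn if $t$ is even and Alice's if $t$ is odd. A move from this state is \emph{proper} if it merges the tower with the stack of an unused arc leaving $v$.

\begin{lemma}\label{lem:proper}
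A player who makes an improper move from a regular state loses.
\end{lemma}

\begin{proof}
Suppose first that $t$ is odd, so that the height of the tower is in $S_1$. Alice has four kinds of improper move. Each leads to a win for Bob by (F2), because at least two plugs remain outside the tower.

\begin{enumerate}
\item[(i)] Alice merges the tower with a plug, or with an arc stack whose arc does not leave $v$.

The new height is not in $S_0$: for a plug it is too large, and for an arc stack Lemma~\ref{lem:sidon} applies. So it is in $W$, and Bob captures the tower.

\item[(ii)] Alice merges two small stacks or two blue stacks.

At least one of the three blue stacks matching the tower remains, and Bob captures the tower with it.

\item[(iii)] Alice captures a blue stack with the tower.

The tower now has height $2h$ for some $h\in S_1$, and Bob captures it.

\item[(iv)] Alice captures the tower with a blue stack.

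Then (F2) applies at once.
\end{enumerate}

Now suppose that $t$ is even. The height of the tower is in $S_0$, so by (F1) Bob has no capture available.

\begin{enumerate}
\item[(v)] Bob merges the tower with a plug.

Alice wins by Lemma~\ref{lem:plug}.

\item[(vi)] Bob makes any other improper merge.

Either the tower is unchanged, or it has absorbed an arc stack whose arc does not leave $v$. In both cases its height $h$ lies in $[H,H+P)$ and is not in $S_1$; in the second case this is Lemma~\ref{lem:sidon}. At least one plug is still untouched, and Alice merges it with the tower. The new height $h+P$ lies in $[H+P,H+2P)$, so it is neither in $S_1$ nor equal to $T$. It is not in $W$ either, as $h\notin S_1$. By (F1) Bob's next move is not a capture, and Alice then wins by Lemma~\ref{lem:plug}.\qedhere
\end{enumerate}
\end{proof}

Proper moves are exactly the moves of Edge Geography. A player who has no proper move can still merge two plugs, and so is obliged to make some improper move. By Lemma~\ref{lem:proper}, Bob wins our state if and only if the first player wins $(D,s)$.

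It remains to make the state a $(c,k)$-state. Give the other $c-2$ colors one stack each, with heights $1,2,\dots,c-2$. These are shorter than every red or blue stack, so they never take part in a move. Add a blue stack of height $2H$ if this is needed to make the number of red and blue stacks even, and let $n_0$ be the number of chips so far. Finally add a blue stack of height $(2c-1)n_0$.

The number of red and blue stacks is now odd, as required, and there are $ck$ chips with $k=2n_0$. Every color has cost at most $n_0+\nu((2c-1)n_0)$, which is at most $k$ because $n_0\ge\max(c,8)$. So the state is reachable by \eqref{eq:reach}. Both the number of stacks and their heights are polynomial in $p$ and $m$, so the state can be written out in unary in polynomial time.
\end{proof}

We turn to games with many colors and few chips of each.

\begin{theorem}\label{thm:chips}
Let the number $c$ of colors be unrestricted, and write $n=ck$.
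\begin{enumerate}
\item[(a)] Every $(c,k)$-state can be solved in time $\exp\bigl(O((2\log n+3)^{k+1})\bigr)$, with an absolute implied constant.
\item[(b)] If the Exponential Time Hypothesis holds, then there are constants $\delta>0$ and $k_0$ such that for each fixed $k\ge k_0$, no algorithm solves all $(c,k)$-states in time $\exp\bigl(O((\log n)^{\delta k})\bigr)$.
\item[(c)] Solving $(c,k)$-states with $k\le\log n$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

The time in (a) is $\exp(n^{o(1)})$ whenever $k=o(\log n/\log\log n)$. So, under the Exponential Time Hypothesis, the bound on $k$ in (c) is best possible to within a factor of order $\log\log n$.

\begin{proof}
For (a), let $L=\lfloor\log n\rfloor+1$. Describe a color by listing, stack by stack, the positions of the ones in the binary expansions of its heights, with a mark on the last entry for each stack. By \eqref{eq:reach} the list has at most $k$ entries. Padded with blanks, it is a word of length $k$ in an alphabet of $2L+1$ letters. Up to renaming of colors, a state is determined by the number of colors having each word. There are therefore at most $(n+1)^{(2L+1)^k}$ essentially different states, each with at most $n^2$ moves. A search that stores the outcome of each state it meets runs in the stated time.

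Parts (b) and (c) come from a single reduction. Let $(D,s)$ be a tidy instance. Give each arc $\alpha$ three \emph{links} $\alpha_1,\alpha_2,\alpha_3$, and give each vertex eleven \emph{fillers}. The links and fillers are called \emph{labels}, and we number them $1,\dots,M$. The labels \emph{at} a vertex are its own fillers and the links of the arcs that meet it. There are at most 20 of these, of which at most nine are links.

The construction has integer parameters $d\ge1$, $q\ge2$ and $k$, subject to
\begin{equation}\label{eq:param}
q^d>M\qquad\text{and}\qquad k\ge Cd,\quad\text{where } C=20\cdot40^2 .
\end{equation}
We need heights for the labels that have few binary ones and satisfy no short linear relation.

\begin{lemma}\label{lem:heights}
There are explicit positive multiples $h_1,\dots,h_M$ of $2^k$, with $\nu(h_i)=40^2d$ and $h_i\le2^{k+O(dq)}$, that have the following property. If $\sum\lambda_ih_i=0$, where the $\lambda_i$ are integers with $|\lambda_i|\le4$ and at most $40$ of them are nonzero, then all the $\lambda_i$ are zero.
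\end{lemma}

\begin{proof}
Write each of $i,i^2,\dots,i^{40}$ in base $q$, using $40d$ digits. Replace each digit by a block of $q$ bits with a single one, whose position is the value of the digit. This gives a 0--1 vector $z_i$ of length $40^2dq$ with $40^2d$ ones. A fixed linear map sends each $z_i$ to $(i,i^2,\dots,i^{40})$. By the Vandermonde determinant, any 40 or fewer of the $z_i$ are therefore linearly independent.

Put $h_i=2^k\sum_j z_i(j)\,256^j$. Given a relation as in the statement, every coordinate of $\sum\lambda_iz_i$ is at most 160 in absolute value. Its first nonzero coordinate, if there were one, would have to be divisible by 256. Hence $\sum\lambda_iz_i=0$, and all the $\lambda_i$ vanish.
\end{proof}

Each vertex $v$ is given its own color, also called $v$, with one stack of height $h_i$ for each label $i$ at $v$. A link thus has two stacks of equal height, one at each end of its arc. We say the link is \emph{fired} when one of these captures the other. It is \emph{open} while both are untouched, and \emph{closed} once either has been used in a merge. A closed link can never be fired.

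The \emph{progress} of an arc $\alpha$ is the largest $j\in\{0,1,2,3\}$ such that $\alpha_1,\dots,\alpha_j$ have all been fired. A vertex is \emph{reached} if it is $s$, or if some arc entering it has progress 3. It is \emph{marked} if it is reached and the greatest progress of an arc leaving it is odd. (A vertex with no outgoing arc is never marked.) Whether $v$ is marked depends only on which links at $v$ have been fired.

As long as all captures involving color $v$ are firings, its total height is
\begin{equation}\label{eq:weight}
\sum_{\text{fillers } i \text{ of } v}h_i\;+\sum_{\text{links } i \text{ at } v}\epsilon_ih_i ,
\end{equation}
where $\epsilon_i\in\{0,1,2\}$, and $\epsilon_i\ne1$ exactly when $i$ has been fired. For each $v$, and for each of the at most $3^9$ vectors $(\epsilon_i)$ that would make $v$ marked, we add a \emph{trap}. This is a stack of height \eqref{eq:weight}, in a new color used for no other stack.

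Finally we add a \emph{spare} color. Choose $y$ with $2\le y\le k+1$ so that adding $y$ chips makes the total number $n$ of chips a multiple of $k$. The spare color has either one stack of height $y$, or two stacks of heights $1$ and $y-1$. We take whichever makes $N-c_0$ even, where $N$ is the number of stacks and $c_0$ the number of colors showing. All other stacks have height at least $2^k>k+1$, so the spare color is never involved in a capture.

Every color has cost at most $k$, by \eqref{eq:param} and Lemma~\ref{lem:heights}. Also $n\ge2^k(c_0-1)\ge kc_0$. By \eqref{eq:reach} we have built a $(c,k)$-state with $c=n/k$. It has $O(M)$ stacks, and $M<2^{dq}$, so
\begin{equation}\label{eq:size}
2^k\le n\le 2^{k+O(dq)} .
\end{equation}
It can be constructed in time polynomial in $2^{k+dq}$.

In the intended play, a Geography move along $\alpha$ is imitated by firing $\alpha_1$, $\alpha_2$ and $\alpha_3$ in that order, each with either color on top. One player chooses the arc and makes the first and third firings, and the other player then chooses the next arc. We again call such moves \emph{proper}, and the states they produce (including the state just constructed) \emph{regular}.

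In a regular state, some legal Geography play of $t$ moves has been imitated in full, ending at a vertex $v$ which we call \emph{current}. In addition, the first $j\in\{0,1,2\}$ links of a further arc leaving $v$ have been fired. By tidiness the tails of all these arcs are distinct. The marked vertices are the tails of the $t$ completed arcs, together with $v$ if $j=1$. Hence
\begin{equation}\label{eq:parity}
\text{the number of marked vertices has the parity of } 3t+j,
\end{equation}
and $3t+j$ is the number of moves made so far.

\begin{lemma}\label{lem:punish}
Suppose a player makes an improper move from a regular state with $\mu$ marked vertices. Then the other player can ensure that exactly $\mu$ colors disappear.
\end{lemma}

\begin{proof}
Call the offender Alice and her opponent Bob, and let $v$ be the current vertex.

A stack in a vertex color is \emph{anchored} if it contains a filler, and \emph{loose} otherwise. A loose stack containing two or more different labels is a \emph{compound}. To \emph{anchor} a loose stack is to merge it with an anchored one. Call a capture \emph{final} if it is between a trap and the only remaining stack of a vertex color.

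Suppose that all captures so far have been firings or final captures. Then every stack outside the spare color has height $\sum\lambda_ih_i$, summed over the labels at one vertex, where $0\le\lambda_i\le4$. By Lemma~\ref{lem:heights}, stacks of equal height have the same coefficients. The stack made by a final capture has coefficient 2 on the fillers of its vertex, so it matches nothing and is out of play. Two traps never match. So the only possible matches between stacks of different colors are:
\begin{enumerate}
\item[(A)] the two stacks of an open link;
\item[(B)] two compounds;
\item[(C)] a trap and a stack containing all eleven fillers of the trap's vertex.
\end{enumerate}
In a regular state only (A) occurs. Thus Alice's improper move is a merge or a firing.

This move does not complete an arc, nor does it change the set of marked vertices. Indeed, the only way an improper move can alter any progress is by firing $\beta_1$ for an arc $\beta$ with no fired link, which raises its progress from 0 to 1. This affects the marking only if the tail of $\beta$ is reached and no arc leaving it had positive progress. But then that tail is the current vertex and $j=0$, so the move was proper.

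For his first reply, Bob looks at the first unfired link, if any, of each arc leaving $v$. There are at most two such links. If two are open, he merges their stacks in color $v$. If just one is open, he anchors its stack in color $v$. Otherwise he follows rule (iv) below. In every case the progress of the arcs leaving $v$ can never change again. After that he answers Alice as follows.

\begin{enumerate}
\item[(i)] Alice fires a link, and its arc still has an open link.

Bob closes an open link of that arc by anchoring one of its stacks.

\item[(ii)] Alice merges two loose stacks.

Bob anchors the result.

\item[(iii)] Alice merges two anchored stacks, in a color that has a loose stack.

Bob anchors a loose stack of that color.

\item[(iv)] Alice does anything else.

Bob anchors any loose stack. If there are no loose stacks, he makes any move.
\end{enumerate}

We check by induction that all captures are firings or final captures. While this is so, a color with a loose stack still has its fillers, so Bob's anchoring moves are available.

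Because of rule (ii), the only compounds that can be present on Alice's turn are one made by her improper move and one made by Bob's first reply. The latter contains links of two arcs whose only common vertex is $v$, so it matches no stack of another color. Hence Alice never has a match of type (B).

Next, on Alice's turn every vertex color still in play has more anchored stacks than loose ones. This holds after Bob's first reply, when each has at least ten anchored stacks and at most nine loose ones. The number of loose stacks of a color never rises. Before a final capture, its number of anchored stacks falls only when two are merged. If Alice does that in a color with a loose stack, rule (iii) restores the difference, and Bob does it only when no loose stacks exist. A color with no loose stack satisfies the claim trivially. It follows that if, on Alice's turn, one stack holds all the fillers of a vertex, then it is the only stack of its color. So her captures of type (C) are final.

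Bob captures only when there are no loose stacks, and then every available capture is final. This completes the induction.

We claim next that no further arc ever attains progress 3. The arcs leaving $v$ were dealt with by Bob's first reply. Any other incomplete arc had at most one fired link after Alice's improper move. If she fires one of its links later, then after the first such firing it has at most two, and either it already has a closed link or Bob closes one by rule (i). This proves the claim.

So the set of reached vertices never changes. Each reached vertex other than $v$ already has an outgoing arc of progress 3, and the progress of the arcs leaving $v$ is fixed. Therefore the set of marked vertices never changes either.

Before the game can end, each vertex color must be reduced to one stack, of height \eqref{eq:weight}. This stack matches a trap exactly when the vertex is marked. In that case the two must sooner or later be combined, since neither can be used in any other move, and one color disappears. No color disappears in any other way, so exactly $\mu$ do.
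\end{proof}

Recall that $N-c_0$ is even. If an improper move is made after $3t+j$ proper ones, then by \eqref{eq:length}, \eqref{eq:parity} and Lemma~\ref{lem:punish}, the opponent can give the whole game a length of the same parity as $3t+j$. The opponent then moves last and wins. A player with no proper move can still merge two fillers, and so must move improperly. Thus the player to move wins our state if and only if the first player wins $(D,s)$.

For (c), take $q=2$, $d=\lfloor\log M\rfloor+1$ and $k=Cd$. By \eqref{eq:size}, $k\le\log n$, and both $n$ and the construction time are polynomial in $M$. Now apply Lemma~\ref{lem:tidy}.

For (b), Lemma~\ref{lem:tidy} reduces 3-SAT on $r$ variables (without repeated clauses) in polynomial time to a tidy instance with $M=O(r^a)$ labels, for some constant $a$. Let $\gamma=1/(2a)$. Under the Exponential Time Hypothesis, tidy instances cannot then be decided in time $\exp(O(M^\gamma))$.

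Put $k_0=C\lceil1/\gamma\rceil$ and $\delta=\gamma/(2C)$. Given a fixed $k\ge k_0$, take
\[
d=\lfloor k/C\rfloor,\qquad q=\lfloor M^{1/d}\rfloor+1 .
\]
Then \eqref{eq:param} holds, and we have $1/d\le\gamma$ and $\delta k/d\le\gamma$. The construction takes time $\exp(O(M^{1/d}))$, and $\log n=O(M^{1/d})$ by \eqref{eq:size}. An algorithm solving the resulting state in time $\exp(O((\log n)^{\delta k}))$ would therefore decide $(D,s)$ in time $\exp(O(M^\gamma))$, a contradiction.
\end{proof}

Both theorems also hold for mis\`ere play, in which the last player to move loses. The algorithms need only the obvious change. In each reduction we make the opposite choice of parity for the number of stacks, and the same strategies then win for the same players.

\end{document}
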